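# Regret Minimization under Tail Bounds: the Optimal Remainder is √log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Juneja and Koolen (2021) matched the Burnetas–Katehakis lower bound, up to a remainder of order $(\log T)^{2/3}$, for bandits with a bounded $(1+\epsilon)$-th moment. We determine how far their assumption and their remainder can be improved together. We give an algorithm with remainder $O(\sqrt{\log T})$ that needs only a weak moment bound and can exploit any number of further tail constraints. We then prove that this order is optimal, near every non-extremal instance, under polynomial, exponential and Gaussian tail bounds alike. On these classes the unmodified $\mathrm{KL}_{\inf}$-UCB algorithm can suffer regret $e^{\sqrt{\log T}}$. For general closed convex classes, no remainder rate $o(\log T)$ can be guaranteed.

## 1 Introduction

A player facing a stochastic bandit repeatedly chooses one of $K$ unknown distributions and collects a draw from it. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that a sub-optimal arm must be tried about $\log T/\mathrm{KL}_{\inf}$ times in $T$ rounds. Here $\mathrm{KL}_{\inf}$ is the divergence from that arm to the nearest admissible distribution that would make it best.

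Bubeck, Cesa-Bianchi and Lugosi (2013) obtained logarithmic regret for the heavy-tailed class $\mathcal L_B=\{\eta:\mathbb E_\eta|X|^{1+\epsilon}\le B\}$. Agrawal, Juneja and Koolen (2021), henceforth AJK, attained the exact leading constant with a remainder $O((\log T)^{2/3})$. Their analysis uses the fact that the dual of $\mathrm{KL}_{\inf}$ has two variables, and they close by suggesting other constraints.

The natural weakening keeps only what Markov's inequality extracts from the moment bound:
$$\mathcal W_B=\{\eta:\ \eta(|X|>t)\le Bt^{-(1+\epsilon)}\text{ for all }t>0\}.$$
This class has a continuum of constraints, so the dual is infinite-dimensional. We show that the cost of this is a remainder of exact order $\sqrt{\log T}$.

Earlier results do not determine this term. For bounded rewards the remainder is of order $-\log\log T$ (Honda and Takemura, 2015; Garivier, Ménard and Stoltz, 2019). Baudry, Suzuki and Honda (2023) prove first-order optimality under one convex moment constraint. Ramdas (2026) characterizes the classes on which the first-order term is attainable. Panda and Agrawal (2026) extend the $(\log T)^{2/3}$ bound to classes that satisfy the concentration inequalities of AJK. That assumption fails for $\mathcal W_B$, as Section 3.3 shows.

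The idea of our lower bound is as follows. The most confusing alternative to an arm places mass far out in the tail, exactly on the envelope. We hide $J$ bits of the arm's distribution there, in bumps of mass about $J^{-2}$ each, without changing that alternative. When $J\asymp\sqrt{\log T}$, the player's samples reveal most of the bits. Each revealed bit is counted in $\mathrm{KL}_{\inf}$ but supplies no evidence against the alternative.

The information accounting is the redundancy argument of universal coding (see Merhav and Feder, 1995), which has a parametric counterpart in sequential testing (Pollak, 1978). The difficulty of learning Lipschitz densities near zero goes back to Birgé (1986).

**Roadmap:** Section 2 defines the classes. Section 3 gives the algorithm, the main results, the upper bound, and a comparison with $\mathrm{KL}_{\inf}$-UCB. Section 4 proves the lower bounds. Supporting results are proved in the appendices.

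## 2 Background and the first-order lower bound

Let $\mathcal L$ be a known class and $\mu\in\mathcal L^K$, with $K\ge2$. Write $m(\eta)$ for the mean of $\eta$, and set
$$m^*=\max_am(\mu_a),\qquad \Delta_a=m^*-m(\mu_a),\qquad M=\sup_{\eta\in\mathcal L}m(\eta).$$
Each arm has its own i.i.d. reward sequence, and $\hat\mu_{a,n}$ is the empirical law of its first $n$ terms. With $N_a(T)$ the number of pulls of arm $a$, the regret is $\mathbb ER_T=\sum_a\Delta_a\mathbb EN_a(T)$. Define
$$\mathrm{KL}_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ m(\kappa)\ge x\}.$$
We study the *excess* of a sub-optimal arm,
$$\mathrm{Ex}_a(T,\mu)=\mathrm{KL}_{\inf}(\mu_a,m^*)\,\mathbb E_\mu N_a(T)-\log T.$$

A policy is *consistent* if $\mathbb ER_T=o(T^\beta)$ on every instance for every $\beta>0$. For convex $\mathcal L$ and $m^*<M$, the Burnetas–Katehakis bound says that consistent policies have $\mathrm{Ex}_a\ge-o(\log T)$.

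A policy is *regular* if, for some $C$, it has $\mathbb ER_T\le C(1+\Delta^{-1}\log T)^C$ on all instances and for all $T\ge3$, where $\Delta$ is the smallest positive gap. This is weaker than the uniformity condition in the second-order lower bound of Garivier, Ménard and Stoltz (2019).

**The classes.** Call $\mathcal L$ *solid* if, whenever $X$ has a law in $\mathcal L$ and $Y$ lies between $0$ and $X$ almost surely, the law of $Y$ is in $\mathcal L$. A *tail class* is a nonempty, convex, weakly closed, solid subset of some $\mathcal W_B$.

For example, take any family of constraints $\mathbb Ef(X)\le B_f$, where each $f\ge0$ is lower semicontinuous and nondecreasing away from $0$. If the constraints are feasible and imply a weak moment bound, they define a tail class. In particular, $\mathcal L_B$ is one.

Let $P\in\mathcal W_B$ be a law on $[0,\infty)$ with a density that is continuous and positive on some half-line, and let $\bar P(t)=P((t,\infty))$. Its *envelope class* is
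$$\mathcal T_P=\{\eta:\eta(|X|>t)\le\bar P(t)\text{ for all }t\ge0\}.$$
This is a tail class with $M=m(P)$. A Pareto law gives $\mathcal W_B$ itself, and $\bar P(t)=\min(1,2e^{-t^2/2})$ gives a sub-Gaussian tail bound.

**Basic facts.** By rescaling we take $B=1$ and write $\mathcal W=\mathcal W_1$. Put $p=1+\epsilon$ and $q=p/\epsilon$. A sub-measure of $\eta\in\mathcal W$ with mass $s$ integrates $|y|$ to at most $\int_0^\infty\min(s,t^{-p})dt=qs^{1/q}$. Hence tail classes are weakly compact, the mean is weakly continuous on them, and
$$|m(\eta)|\le q,\qquad |m(\eta)-m(\kappa)|\le2q\,\mathrm{TV}(\eta,\kappa)^{1/q}.\tag{1}$$
Since $\mathrm{KL}$ is jointly lower semicontinuous, $\mathrm{KL}_{\inf}(\eta,x)$ is attained and is lower semicontinuous in $\eta$. For $\eta\in\mathcal L$ and $m(\eta)<x<M$,
$$2\Big(\frac{x-m(\eta)}{2q}\Big)^{2q}\le\mathrm{KL}_{\inf}(\eta,x)\le\log\frac{2q}{M-x}.\tag{2}$$
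The left side follows from (1) and Pinsker's inequality. For the right side, mix $\eta$ with a law of mean $M$.

## 3 The algorithm

We replace $\mathrm{KL}$ in the index of AJK by an unnormalized form of the skew divergence of Lee (1999). For $\eta=\sum_le_l\delta_{y_l}$ with distinct atoms, and $w_l=\kappa(\{y_l\})$, let
$$\mathrm{KL}_\gamma(\eta,\kappa)=\sum_le_l\log\frac{e_l}{w_l+\gamma e_l}=\max_{u>0}\Big\{1+\sum_le_l(\log u_l-\gamma u_l)-\sum_lw_lu_l\Big\}.\tag{3}$$
The maximizer is $u_l=e_l/(w_l+\gamma e_l)$.

**Algorithm 1.** Set $c=70q$, $\gamma_n=n^{-1/2}$ and $\ell_t=\log t+2\log\log t$. Pull each arm once. At time $t>K$, pull an arm maximizing
$$U_a(t)=c\gamma_n+\max\big\{m(\kappa):\kappa\in\mathcal L,\ n\,\mathrm{KL}_{\gamma_n}(\hat\mu_{a,n},\kappa)\le\ell_t+c\sqrt n\big\},\qquad n=N_a(t-1).$$
The feasible set is compact, and $\max\emptyset=-\infty$.

### 3.1 Main results

**Theorem 1.** *Let $\mathcal L$ be a tail class, $\mu\in\mathcal L^K$ and $T>K$. Suppose $m(\mu_a)<x\le m^*$ and $x<M$. With $D=\mathrm{KL}_{\inf}(\mu_a,x)$ and $G=70q+86q/(M-x)$, Algorithm 1 satisfies*
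$$\mathbb EN_a(T)\le\frac{\ell_T}D+\frac{3G\sqrt{\ell_T}}{D^{3/2}}+\frac{10G^2}{D^2}+3.$$

Taking $x=m^*-\Delta_a/2$ and using (2) shows that Algorithm 1 is regular. When $m^*<M$, taking $x=m^*$ gives $\mathrm{Ex}_a\le O(\sqrt{\log T})$.

Our main result is the converse. Let $\mathcal N_\varrho$ be the set of instances obtained from $\mu$ by replacing $\mu_a$ with a law in $\mathcal L$ that has mean below $m^*$ and is within total variation $\varrho$ of $\mu_a$.

**Theorem 2.** *Let $\mathcal L$ be an envelope class, $\mu\in\mathcal L^K$ with $m^*<M$, $a$ a sub-optimal arm, and $\varrho>0$. There are $c_0>0$ and $T_0$ such that for all $T\ge T_0$, every policy, even one that knows $T$, satisfies at least one of the following.*

1. *$\mathrm{Ex}_a(T,\mu')\ge c_0\sqrt{\log T}$ for some $\mu'\in\mathcal N_\varrho$.*
2. *$\mathbb ER_T\ge\exp(c_0\sqrt{\log T})$ on an instance where every arm other than $a$ has gap at least $(M-m^*)/\log T$.*

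**Corollary 3.** *In the setting of Theorem 2, let $\varrho$ be small enough. The best order of $\sup_{\mu'\in\mathcal N_\varrho}\mathrm{Ex}_a(T,\mu')$ among regular policies is $\Theta(\sqrt{\log T})$, and Algorithm 1 attains it.*

*Moreover, fix a regular policy and a sequence $r_T=o(\sqrt{\log T})$. Among the laws of arm $a$ with mean below $m^*$, those with $\mathrm{Ex}_a>r_T$ for infinitely many $T$ form a dense $G_\delta$ set in total variation.*

The obstruction therefore also occurs at fixed instances. The next result shows that solidity cannot be dropped from Theorem 1, whatever $o(\log T)$ rate replaces $\sqrt{\log T}$.

**Theorem 4.** *Let $\mathcal L$ consist of the laws on $[0,1]$ with density at most $2$, a convex and weakly closed subset of $\mathcal L_1$. For every consistent two-armed policy and every $r_T=o(\log T)$, some instance with $m^*<M$ has $\mathrm{Ex}_2(T,\mu)>r_T$ for infinitely many $T$.*

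### 3.2 Regret analysis

The first ingredient shows that the index is an upper confidence bound. It is proved in Appendix B.

**Proposition 5.** *Let $\mathcal L$ be a tail class, $\kappa\in\mathcal L$ and $z\ge0$. Let $\hat\kappa_n$ be the empirical law of the first $n$ draws from $\kappa$. With probability at least $1-e^{-z}/2$, for every $n$ there is $\kappa'\in\mathcal L$ with*
$$m(\kappa')\ge m(\kappa)-c\gamma_n\quad\text{and}\quad n\,\mathrm{KL}_{\gamma_n}(\hat\kappa_n,\kappa')\le z+c\sqrt n.$$

The second supplies a dual function for a sub-optimal arm. It is proved in Appendix A.

**Lemma 6.** *Let $\mathcal L$ be a tail class, $\nu\in\mathcal L$, $m(\nu)<x<M$ and $\gamma>0$. There is a bounded continuous $u>0$ with*
$$\mathbb E_\nu\log u\ge\mathrm{KL}_{\inf}(\nu,x)-\gamma,\qquad\mathbb E_\nu\frac1u\le1,\qquad\mathbb E_\kappa u\le1+\frac{(x-m(\kappa))_+}{M-x}\quad\text{for all }\kappa\in\mathcal L.$$
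*In particular, $\mathbb E_\nu u\le A:=2q/(M-x)$.*

#### 3.2.1 Proof of Theorem 1

Let arm 1 be optimal. Let $E_n(\ell)$ be the event that some $\kappa\in\mathcal L$ has $m(\kappa)\ge x-c\gamma_n$ and $n\mathrm{KL}_{\gamma_n}(\hat\mu_{a,n},\kappa)\le\ell+c\sqrt n$. A pull of arm $a$ at time $t>K$ requires $U_1(t)<m^*$ or $U_a(t)\ge x$. Therefore
$$\mathbb EN_a(T)\le1+\sum_{t>K}\mathbb P(U_1(t)<m^*)+\sum_{n\ge1}\mathbb P(E_n(\ell_T)).$$

**The optimal arm.** By Proposition 5, the first sum is at most $\frac12\sum_{t\ge3}1/(t\log^2t)<1$.

**The sub-optimal arm.** Note that $G=c+43A$, that $A\ge1$, and that $D\le G$ by (2). First suppose $\ell\ge4G^2/D$. Put $\gamma=\sqrt{D/\ell}$ and $D'=D-G\gamma$. Then $\gamma\le1/2$ and $D'\ge D/2$.

Take $u$ from Lemma 6 with $\nu=\mu_a$, and set $\tilde u=\min(u,1/\gamma)$ and $\xi=\log\tilde u-\gamma\tilde u$. We have $\xi\ge\log u-\gamma u$ and $|\xi|\le|\log u|+1$. So, under $\mu_a$,
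$$\mathbb E\xi\ge D-(1+A)\gamma,\qquad\mathbb Ee^{|\xi|}\le2eA.$$
Using $\xi^2\le16e^{-2}e^{|\xi|/2}$,
$$\mathbb Ee^{-\gamma\xi}\le1-\gamma\mathbb E\xi+\tfrac{\gamma^2}2\mathbb E[\xi^2e^{|\xi|/2}]\le\exp(-\gamma\mathbb E\xi+6A\gamma^2).$$

For $n\ge\ell/D$ we have $\gamma_n\le\gamma$. Insert $\tilde u$ in (3). On $E_n(\ell)$, Lemma 6 then gives $\sum_{i\le n}\xi(X_i)\le\ell+n\gamma(c+35A)$. By Markov's inequality, $\mathbb P(E_n(\ell))\le e^{\gamma(\ell-nD')}$. Summing,
$$\sum_n\mathbb P(E_n(\ell))\le\frac\ell{D'}+1+\frac1{\gamma D'}\le\frac\ell D+\frac{3G\sqrt\ell}{D^{3/2}}+1.$$
If $\ell<4G^2/D$, monotonicity in $\ell$ bounds the sum by $10G^2/D^2+1$. ∎

### 3.3 Comparison with $\mathrm{KL}_{\inf}$-UCB

With unit batches, $\mathrm{KL}_{\inf}$-UCB uses the index $\max\{m(\kappa):\kappa\in\mathcal L,\ n\mathrm{KL}(\hat\mu_{a,n},\kappa)\le g(t,n)\}$. AJK take $g(t,n)=\ell_t+2\log(1+n)+1$. The next result covers their threshold and also ours, so the skew in (3) cannot simply be omitted.

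**Proposition 7.** *Let $\mathcal L=\mathcal T_P$. Suppose $0\le g(t,n)\le\log t+h(n+\sqrt{\log t})$, where $h\ge0$ is nondecreasing and $h(s)=o(s)$. On a fixed two-armed instance, $\mathrm{KL}_{\inf}$-UCB has $\mathbb ER_T\ge e^{\sqrt{\log T}}$ for all large $T$.*

*Proof.* Let $\mu_2=\delta_0$. Obtain $\mu_1$ from $P$ by moving the mass below its median to $0$. The index of arm 2 is always nonnegative. Put $\ell=\log T$, $n=\lfloor\sqrt{\ell/e}\rfloor$ and $\bar g=\ell+h(2\sqrt\ell)$.

With probability $2^{-n}$, the first $n$ rewards of arm 1 are nonzero. Given this, they are distinct, and $Z_i=-\log(2\bar P(X_i))$ are independent standard exponentials. Every $\kappa\in\mathcal T_P$ has $\kappa(\{X_i\})\le\bar P(X_i)$, so
$$n\mathrm{KL}(\hat\mu_{1,n},\kappa)\ge\sum_iZ_i-n\log(n/2).$$
If also $\sum_iZ_i>z:=\bar g+n\log(n/2)$, then after $n$ pulls the index of arm 1 stays at $-\infty$ until time $T$. Since $(n-1)!\le e(n/e)^n$, this event has probability at least
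$$2^{-n}e^{-z}\frac{z^{n-1}}{(n-1)!}\ge\frac{e^{-\bar g}}{e\ell}\Big(\frac{e\ell}{n^2}\Big)^n\ge\frac{e^{2n-\bar g}}{e\ell}.$$
Multiplying by $(T-n)m(\mu_1)$ gives $\exp((2/\sqrt e-o(1))\sqrt\ell)$, and $2/\sqrt e>1$. ∎

**The moment class itself.** For contrast, a standard first-passage argument gives a much smaller excess on $\mathcal L_B$. Proposition 5 of AJK states that, for $\kappa\in\mathcal L_B$,
$$\mathbb P\big(\exists n:\ n\mathrm{KL}_{\inf}(\hat\kappa_n,m(\kappa))\ge z+2\log(1+n)+1\big)\le e^{-z}.$$
At time $t$, use the minimum of their index over all $n\le N_a(t-1)$. The index of the optimal arm is then below $m^*$ in at most two rounds in expectation.

Fix $\gamma<\min(1,D/3)$ and take $u$ from Lemma 6. Note that $\log(1+n)\le\log(1/\gamma)+\gamma n$. So in the other rounds, arm $a$ is pulled only until the walk $\sum_i(\log u(X_i)-2\gamma)$ first exceeds $\ell_T+2\log(1/\gamma)+1$. Lorden (1970) bounds the mean overshoot of a walk with i.i.d. steps $\xi$ of positive mean by $\mathbb E\xi_+^2/\mathbb E\xi$. With Wald's identity and $(\log u)_+^2\le u$, this gives
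$$\mathbb EN_a(T)\le\frac{\ell_T+2\log(1/\gamma)+1}{D-3\gamma}+\frac A{(D-3\gamma)^2}+2.$$
Choose $\gamma=\min(1/\ell_T,D/6)$. The policy is then regular and has excess at most $O(\log\log T)$ when $m^*<M$. By Corollary 3, passing from $\mathcal L_B$ to $\mathcal W_B$ raises this to $\sqrt{\log T}$.

## 4 Proofs of the lower bounds

The key step is that an arm can be perturbed in many ways without moving its most confusing alternative. The following lemma is proved in Appendix A. We write $bP$ for the measure with density $b$ relative to $P$.

**Lemma 8.** *Let $\mathcal L=\mathcal T_P$, and let the density of $P$ be continuous and positive on $[L,\infty)$. Let $\nu\in\mathcal T_P$ be supported on $[-L,L]$, with $m(\nu)<x<M$. Let $\kappa$ attain $D=\mathrm{KL}_{\inf}(\nu,x)$, and put $\lambda=D/(x-m(\nu))$.*

*There is an interval $I=[y_0,y_0+1]$, with $y_0>L$, having the following property. If $b\ge0$ is $\lambda/2$-Lipschitz, vanishes outside $I$, and has $\rho=\int b\,dP\le1/2$, then $\nu_b=(1-\rho)\nu+bP$ satisfies*
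$$\mathrm{KL}_{\inf}(\nu_b,x)=\mathrm{KL}(\nu_b,\kappa)=(1-\rho)\big(D+\log(1-\rho)\big)+\int b\log b\,dP.$$

We also use the standard consequence of data processing that, for any event $F$,
$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(F)\log(1/\mathbb Q(F))-\log2.\tag{4}$$

### 4.1 Proof of Theorem 2

Put $x=m^*$ and $\ell=\log T$. No constant below depends on the policy.

**The instances.** Let $\nu$ equal $(1-\zeta)\mu_a$ restricted to $[-L,L]$, with the remaining mass placed at $0$. Choose $L$ large and $\zeta>0$ small, so that $\mathrm{TV}(\nu,\mu_a)<\varrho/2$, $m(\nu)<x$, and Lemma 8 applies. Take $\kappa,D,\lambda,I$ from that lemma. Let $f_0>0$ be the minimum of the density of $P$ on $I$, and set
$$\beta=\lambda f_0/32,\qquad n=\lfloor\ell/(20D)\rfloor,\qquad J=\lfloor\sqrt{\beta n/2}\rfloor.$$

Divide $I$ into $2J$ equal intervals, grouped in $J$ pairs. On each interval, the tent function with slopes $\pm\lambda/2$ has $P$-integral at least $\beta/J^2$. Scale it down so that equality holds. For $\omega\in\{0,1\}^J$, let $b_\omega$ be the sum of one tent from each pair, chosen according to $\omega$. Put $\nu_\omega=\nu_{b_\omega}$, so that $\rho=\beta/J$.

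For large $T$ we have $\rho\le\zeta\bar P(y_0+1)$. Then, for $t<y_0+1$,
$$\nu_\omega(|X|>t)\le(1-\zeta)\bar P(t)+\rho\le\bar P(t),$$
so $\nu_\omega\in\mathcal T_P$. By (1), replacing $\mu_a$ with $\nu_\omega$ gives an instance in $\mathcal N_\varrho$ for large $T$. Let $\mathbb P_\omega$ be the law of the history up to time $T$ on this instance. Since $b_\omega\to0$ uniformly, Lemma 8 gives, for large $T$,
$$D_\omega:=\mathrm{KL}_{\inf}(\nu_\omega,x)=\mathrm{KL}(\nu_\omega,\kappa)\in[D/2,D].$$

Let $\mathbb P_+$ be the law of the history when arm $a$ has law $\kappa^+=(1-1/\ell)\kappa+P/\ell$. On that instance every other arm has gap at least $(M-x)/\ell$. Also
$$\mathrm{KL}(\nu_\omega,\kappa^+)\le D_\omega+2/\ell\le2D.$$

Write $N=N_a(T)$. Since $J\asymp\sqrt\ell$, it suffices to derive a contradiction, for large $T$, from
$$D_\omega\mathbb E_\omega N\le\ell+J/10\ \text{ for all }\omega,\qquad\mathbb E_+R_T\le e^{J/10}.\tag{5}$$
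For $F=\{N\le T/2\}$, Markov's inequality and (5) give
$$\mathbb P_\omega(F)\ge1-O(\ell/T),\qquad\log\frac1{\mathbb P_+(F)}\ge\ell-\frac J{10}-O(\log\ell)\ge\frac\ell2.\tag{6}$$

**The history reveals many bits.** The event $\{N<n\}\subseteq F$ depends on the rewards of arm $a$ only through the first $n$. By (4) and (6),
$$2Dn\ge\mathbb P_\omega(N<n)\,\ell/2-\log2.$$
Hence $\mathbb P_\omega(N<n)\le1/4$ for large $T$.

A given pair of intervals contains one of the first $n$ rewards with probability $1-(1-\beta/J^2)^n\ge1-e^{-2}>3/4$. It therefore contains an observed reward of arm $a$ with probability at least $1/2$. Such a reward determines the corresponding bit of $\omega$. For uniform $\omega$, the mutual information $\mathcal I$ between $\omega$ and the history thus satisfies
$$\mathcal I\ge(J/2)\log2>J/3.$$

**The cost of the revealed bits.** Let $\bar{\mathbb P}=2^{-J}\sum_\omega\mathbb P_\omega$. The chain rule gives
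$$2^{-J}\sum_\omega\mathbb E_\omega N\cdot\mathrm{KL}(\nu_\omega,\kappa^+)=2^{-J}\sum_\omega\mathrm{KL}(\mathbb P_\omega,\mathbb P_+)=\mathcal I+\mathrm{KL}(\bar{\mathbb P},\mathbb P_+).$$
By (5), the left side is at most $\ell+J/10+O(1)$. By (4) and (6), the right side is at least $J/3+\ell-J/10-O(\log\ell)$. Hence $2J/15\le O(\log\ell)$, which is false for large $T$. ∎

### 4.2 Proof of Corollary 3

Regularity excludes the second alternative of Theorem 2 for large $T$, which gives the lower bound. For small $\varrho$, (1) and (2) bound $\mathrm{KL}_{\inf}$ above and away from zero on $\mathcal N_\varrho$. Theorem 1 then gives the matching upper bound.

For the last claim we use Baire category, a device that Ramdas (2026) applies to first-order attainability. The space $\{\nu\in\mathcal T_P:m(\nu)<m^*\}$ is open in a space that is complete for total variation, so it is a Baire space. On it, $\mathbb EN_a(T)$ is continuous and $\mathrm{KL}_{\inf}(\cdot,m^*)$ is finite and lower semicontinuous. Hence each set
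$$O_k=\{\nu:\mathrm{Ex}_a>r_T\text{ for some }T\ge k\}$$
is open. Theorem 2, applied at every point, shows that $O_k$ is dense. So $\bigcap_kO_k$ is a dense $G_\delta$. ∎

### 4.3 Proof of Theorem 4

Let arm 1 have the law $\kappa$ with density $2/3$ on $[0,3/4)$ and $2$ on $I=[3/4,1]$. Its mean is $x=5/8$, while $M=3/4$. Let $\Phi$ be the set of measurable $\phi:I\to[0,1/6]$, extended by zero, with $\mathbb E_\kappa\phi=1/24$. It is complete in $L^1$. Give arm 2 the law
$$\nu_\phi=h_\phi\kappa,\qquad h_\phi(y)=1+x-y+\phi(y)-1/24.$$
We have $\mathbb E_\kappa h_\phi=1$, $1/2\le h_\phi\le2$, and $h_\phi\le1$ on $I$. Thus $\nu_\phi\in\mathcal L$.

Let $\eta\in\mathcal L$ have mean at least $x$. Since $\eta\le\kappa$ on $I$, we have $\mathbb E_\eta h_\phi\le1$. Therefore
$$\mathrm{KL}(\nu_\phi,\eta)\ge\mathbb E_{\nu_\phi}\log h_\phi=\mathrm{KL}(\nu_\phi,\kappa)>0.$$
It follows that arm 2 is sub-optimal and that $D(\phi):=\mathrm{KL}_{\inf}(\nu_\phi,x)=\mathbb E_\kappa[h_\phi\log h_\phi]$.

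Define $O_k\subseteq\Phi$ as in Section 4.2. These sets are open, so it remains to show that they are dense. Dyadic step functions with values in $(0,1/6)$ are dense in $\Phi$. Fix one such $\phi$ and a small $\delta>0$.

Refine the partition of $\phi$ into $J$ equal cells. For $\omega\in\{\pm1\}^J$, form $\phi_\omega\in\Phi$ by adding $\omega_j\delta$ on the left half of cell $j$ and subtracting it on the right half. The value $D(\phi_\omega)$ does not depend on $\omega$ or $J$. Since $(h\log h)''\ge1$ on $(0,1]$ and $\kappa(I)=1/2$, it is at least $D(\phi)+\delta^2/4$.

By the Burnetas–Katehakis bound, some $T\ge k$ satisfies
$$(D(\phi)+\delta^2/4)\,\mathbb E_\phi N_2(T)>\log T+r_T.$$
Fix this $T$. The measures $2^{-J}\sum_\omega\nu_{\phi_\omega}^{\otimes T}$ and $\nu_\phi^{\otimes T}$ agree on samples in which no two points share a cell. Their total variation distance thus tends to $0$ as $J\to\infty$. So the average of $\mathbb E_{\phi_\omega}N_2(T)$ tends to $\mathbb E_\phi N_2(T)$, and for large $J$ some $\phi_\omega$ lies in $O_k$. It is within $\delta$ of $\phi$. ∎

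## 5 Conclusion

The guarantee of AJK extends to every tail class, with the exponent $2/3$ lowered to $1/2$. Regular policies cannot lower the exponent further, and no rate holds for all closed convex classes. Some questions remain.

- Our bounds match in order only. The exact coefficient of $\sqrt{\log T}$ is open.
- The constant $70q$ is conservative, and we have not studied the cost of computing the index.
- Tail bounds centred at the unknown mean do not give solid classes, so they are not covered.

## Appendix A. Dual functions and minimizers for $\mathrm{KL}_{\inf}$

We use Sion's (1958) theorem in the following form. For a separately continuous concave–convex function on two convex sets, one of them compact, the supremum and infimum can be exchanged.

### A.1 Proof of Lemma 6

The Donsker–Varadhan formula can be written
$$\mathrm{KL}(\nu,\kappa)=\sup_u\{\mathbb E_\nu\log u-\mathbb E_\kappa u+1\},$$
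where $u$ ranges over continuous functions bounded above and away from zero. The set $\mathcal C=\{\kappa\in\mathcal L:m(\kappa)\ge x\}$ is compact and convex. By Sion's theorem, some such $u_0$ has
$$\mathbb E_\nu\log u_0-S+1\ge\mathrm{KL}_{\inf}(\nu,x)-\gamma,\qquad S=\sup_{\kappa\in\mathcal C}\mathbb E_\kappa u_0.$$
Since $\log S\le S-1$, the function $u_0/S$ satisfies the first claim.

Let $u=(1-t)u_0/S+t$, where $t\in[0,1]$ maximizes $\mathbb E_\nu\log u$. The first claim persists, and $\mathbb E_\kappa u\le1$ on $\mathcal C$. If $t=1$, then $\mathbb E_\nu[1/u]=1$. Otherwise the derivative in $t$, which equals $(1-t)^{-1}\mathbb E_\nu[1/u-1]$, is nonpositive. This proves the second claim.

Finally, suppose $m(\kappa)<x$. Mix $\kappa$, with weight $(M-x)/(M-m(\kappa))$, with a law of mean $M$. The mixture lies in $\mathcal C$, so $\mathbb E_\kappa u\le(M-m(\kappa))/(M-x)$. ∎

### A.2 Proof of Lemma 8

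Let $\eta\in\mathcal T_P$ have $m(\eta)\ge x$, and put $\theta=(x-m(\nu))/(m(\eta)-m(\nu))$. The mixture $\theta\eta+(1-\theta)\nu$ has mean $x$. Convexity gives $D\le\theta\,\mathrm{KL}(\nu,\eta)$, that is,
$$\mathrm{KL}(\nu,\eta)\ge D+\lambda(m(\eta)-x).\tag{7}$$

**Lifting the outer mass.** For $0<s\le\bar P(L)$, let $P_s$ be the restriction of $P$ to $(y(s),\infty)$, where $\bar P(y(s))=s$. Put $P_0=0$. For $\eta\in\mathcal T_P$ with $s=\eta(|X|>L)$, define
$$\eta^\uparrow=\eta|_{[-L,L]}+P_s.$$
Then $\eta^\uparrow\in\mathcal T_P$ and $\mathrm{KL}(\nu,\eta^\uparrow)=\mathrm{KL}(\nu,\eta)$.

The part of $\eta$ outside $[-L,L]$ gives $(t,\infty)$ mass at most $\min(s,\bar P(t))$. So $\eta^\uparrow$ stochastically dominates $\eta$. By monotone coupling, every $\lambda/2$-Lipschitz $b$ satisfies
$$|\mathbb E_\eta b-\mathbb E_{\eta^\uparrow}b|\le\tfrac\lambda2\big(m(\eta^\uparrow)-m(\eta)\big).\tag{8}$$
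Applying (7) to $\kappa^\uparrow$ gives $m(\kappa^\uparrow)=m(\kappa)=x$. With stochastic domination, this forces $\kappa=\kappa^\uparrow$.

**The minimizer has outer mass.** Let $\alpha=\kappa(|X|>L)$, and suppose $\alpha=0$. With $\pi=\bar P(L)$ and $s$ small, put
$$\eta=(1-s/\pi)\kappa+(s/\pi-s)\delta_0+P_s.$$
For $0\le t<L$, its tail is at most $(1-s/\pi)\bar P(t)+s\le\bar P(t)$. For $t\ge L$, its tail is that of $P_s$. So $\eta\in\mathcal T_P$.

Now $\mathrm{KL}(\nu,\eta)\le D+O(s)$, while $m(\eta)\ge x+s\,y(s)-O(s)$. Since $y(s)\to\infty$ as $s\to0$, this contradicts (7). Hence $\alpha>0$. Set $y_0=y(\alpha/2)$. Then $\kappa=P$ on $I$, which gives the stated value of $\mathrm{KL}(\nu_b,\kappa)$.

**The minimizer does not move.** Let $\eta\in\mathcal T_P$ have $m(\eta)\ge x$, and first assume $\eta(|X|>L)\ge\alpha/2$. Let $\varphi$ be the $P$-density of the absolutely continuous part of $\eta$. The supports of $\nu$ and $b$ are disjoint. Using $-\log\varphi\ge1-\varphi$,
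$$\begin{aligned}\mathrm{KL}(\nu_b,\eta)-\mathrm{KL}(\nu_b,\kappa)&=(1-\rho)(\mathrm{KL}(\nu,\eta)-D)-\int b\log\varphi\,dP\\&\ge(1-\rho)(\mathrm{KL}(\nu,\eta)-D)+\rho-\mathbb E_\eta b.\end{aligned}$$
Put $d=m(\eta^\uparrow)-m(\eta)$. Applying (7) to $\eta^\uparrow$ gives $\mathrm{KL}(\nu,\eta)-D\ge\lambda d$. Since $\eta^\uparrow=P$ on $I$, (8) gives $\mathbb E_\eta b\le\rho+\lambda d/2$. As $\rho\le1/2$, the difference above is nonnegative.

For a general feasible $\eta$, apply this to $(\eta+\kappa)/2$ and use the convexity of $\mathrm{KL}(\nu_b,\cdot)$. ∎

## Appendix B. Towards proving Proposition 5

Like AJK, we dominate a maximum over dual functions by a mixture. Here the mixture has about $\sqrt n$ dimensions and depends on the true law, which is permissible because it appears only in the analysis.

Fix $n$. For $\lambda\ge0$, let $\mathcal V_\lambda$ be the set of $v:\mathbb R\to[0,\sqrt n]$ such that $v(y')\ge v(y)-\lambda|y'-y|$ whenever $y$ lies between $0$ and $y'$.

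**Lemma 9.** *Let $X_1,\dots,X_n$ be i.i.d. from $\kappa\in\mathcal W$. With probability at least $1-e^{-z}$, all $\lambda\ge0$ and $v\in\mathcal V_\lambda$ satisfy*
$$\sum_i\log v(X_i)-n(\mathbb E_\kappa v-1)\le z+\sqrt n\,\big(\mathbb E_\kappa v^2+67q+66q\lambda\big).$$

*Proof.* Represent each draw as $X=\sigma Q_\sigma(S)$. The sign $\sigma$ has probabilities $\pi_\sigma$, and $S$ is an independent uniform variable on $(0,1]$. The function $Q_\sigma\ge0$ is the nonincreasing quantile function of $|X|$ given $\sigma$, so $Q_\sigma(s)\le(\pi_\sigma s)^{-1/p}$. Omit any sign with $\pi_\sigma=0$.

**The grid.** Let $r=\lceil2q\rceil+1\ge4$ and $k=\lceil\sqrt n\rceil$. Put $s_{r-1}=0$, and $s_j=(j/(rk))^r$ for $r\le j\le rk$. The lengths $w_j=s_j-s_{j-1}$ are nondecreasing, and
$$w_r\le1/n,\qquad w_{rk}\le e/k,\qquad w_j\le(e/k)\,s_{j-1}^{1-1/r}\quad(j>r).\tag{9}$$
Cell $(\sigma,j)$ consists of the draws with sign $\sigma$ and $S\in(s_{j-1},s_j]$. Its expected count is $a_{\sigma j}=n\pi_\sigma w_j$. The number of cells is $J\le2(r+1)\sqrt n$.

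**The mixture.** For a real array $\theta$ indexed by the cells, let
$$W(\theta)=\exp\Big(n-\sum_{\sigma,j}a_{\sigma j}|\theta_{\sigma j}|\Big)\prod_i|\theta_{\mathrm{cell}(i)}|.$$
Since $te^{1-t}\le1$, we have $\mathbb EW(\theta)\le1$. Put $\theta_{\sigma,rk+1}=0$. Under the prior $\Pi$, let the increments $\theta_{\sigma j}-\theta_{\sigma,j+1}$ be independent, with densities $\frac12a_{\sigma j}e^{-a_{\sigma j}|\cdot|}$. By Markov's inequality, $\int W\,d\Pi\le e^z$ with probability at least $1-e^{-z}$. We work on this event.

Given $v\in\mathcal V_\lambda$, set $g_\sigma(s)=v(\sigma Q_\sigma(s))$. Let $v_{\sigma j}$ and $o_{\sigma j}$ be the supremum and the oscillation of $g_\sigma$ on $[s_{j-1},s_j]\setminus\{0\}$. Put
$$\Omega=\sum_\sigma\Big(\sum_ja_{\sigma j}o_{\sigma j}+a_{\sigma,rk}\,g_\sigma(1)\Big).$$
On the box $\prod[v_{\sigma j},v_{\sigma j}+1/a_{\sigma j}]$ we have
$$\log W\ge\sum_i\log v(X_i)-n(\mathbb E_\kappa v-1)-\Omega-J.$$
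Adjacent intervals share an endpoint, and $a_{\sigma j}$ is nondecreasing in $j$. So on the box, dropping $\sigma$,
$$a_j|\theta_j-\theta_{j+1}|\le a_jo_j+a_{j+1}o_{j+1}+1\quad(j<rk),\qquad a_{rk}|\theta_{rk}|\le a_{rk}(o_{rk}+g(1))+1.$$
The box therefore has prior mass at least $2^{-J}e^{-2\Omega-J}$. Hence the left side of the lemma is at most $z+3J+3\Omega$.

**Bounding $\Omega$.** The cells with $j=r$ contribute at most $\sqrt n$ to $\sum a_{\sigma j}o_{\sigma j}$. For the other terms, fix a sign and let $\Gamma=g+2\lambda Q$. The definition of $\mathcal V_\lambda$ gives $|g(s)-g(s')|\le\Gamma(s)-\Gamma(s')$ for $s<s'$. By (9) and summation by parts,
$$\sum_{j>r}w_jo_j+w_{rk}g(1)\le\frac ek\sum_{j=r}^{rk}\big(s_j^{1-1/r}-s_{j-1}^{1-1/r}\big)\Gamma(s_j)\le\frac ek\int_0^1s^{-1/r}\Gamma(s)\,ds.$$
We have $3e\,s^{-1/r}g\le g^2+\frac94e^2s^{-2/r}$ and $\int_0^1s^{-2/r}ds\le2$. Also
$$\pi_\sigma\int_0^1s^{-1/r}Q_\sigma(s)\,ds\le(1/q-1/r)^{-1}\le2q.$$
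Summing over the signs gives $3\Omega\le\sqrt n\,(3+\mathbb E_\kappa v^2+34+66q\lambda)$. Finally, $6(r+1)+37\le12q+55\le67q$. ∎

### B.1 Proof of Proposition 5

Apply Lemma 9 for each $n$ at level $z+2\sqrt n$. The total failure probability is at most $e^{-z}\sum_ne^{-2\sqrt n}\le e^{-z}/2$. Work outside this event. Fix $n$, and write $\gamma=\gamma_n$ and $\hat\kappa_n=\sum_le_l\delta_{y_l}$.

We construct $\kappa'$ by moving mass of $\kappa$ towards zero onto the sample points. A *plan* is a family of measurable functions $\alpha_l\ge0$ with $\sum_l\alpha_l\le1$, where $\alpha_l(y)=0$ unless $y_l$ lies between $0$ and $y$. Set
$$w_l=\mathbb E_\kappa\alpha_l(X),\qquad d=\sum_l\mathbb E_\kappa\big[\alpha_l(X)|X-y_l|\big].$$
Move a draw $X\sim\kappa$ to $y_l$ with probability $\alpha_l(X)$, and otherwise leave it in place. By solidity, the resulting law $\kappa'$ is in $\mathcal L$. It has $m(\kappa')\ge m(\kappa)-d$ and $\kappa'(\{y_l\})\ge w_l$. It thus suffices to show that $nV<z+c\sqrt n$, where
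$$V=\inf_{\text{plans with }d\le c\gamma}\ \sum_le_l\log\frac{e_l}{w_l+\gamma e_l}.$$

The maximizer in (3) always has coordinates in $[1/(2n),\sqrt n]$, and the feasible vectors $w$ form a convex set. By Sion's theorem, some $u$ with coordinates in that range satisfies
$$V=1+\sum_le_l(\log u_l-\gamma u_l)-\Psi(c\gamma),\qquad\Psi(\delta)=\sup\{w\cdot u:d\le\delta\}.$$
The function $\Psi$ is finite, concave and nondecreasing on $[0,\infty)$. Let $\lambda\ge0$ be a supergradient at $c\gamma$. Optimizing the plan pointwise,
$$\Psi(c\gamma)-\lambda c\gamma\ge\sup_{\text{plans}}(w\cdot u-\lambda d)=\mathbb E_\kappa\bar u,$$
where
$$\bar u(y)=\max\Big(0,\ \max_{l:\ y_l\text{ between }0\text{ and }y}\big(u_l-\lambda|y-y_l|\big)\Big).$$
We have $\bar u\in\mathcal V_\lambda$ and $\bar u(y_l)\ge u_l$.

The map $t\mapsto te^{-\gamma t}$ is increasing and 1-Lipschitz on $[0,\sqrt n]$. So $v=\bar ue^{-\gamma\bar u}$ lies in $\mathcal V_\lambda$, and $\log v(y_l)\ge\log u_l-\gamma u_l$. Also $\bar u=ve^{\gamma\bar u}\ge v+\gamma v^2$. Combining these facts with Lemma 9 and $c\ge66q$,
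$$nV\le\sum_i\log v(X_i)-n(\mathbb E_\kappa v-1)-\sqrt n\,\mathbb E_\kappa v^2-c\lambda\sqrt n\le z+(67q+2)\sqrt n<z+c\sqrt n.\qquad∎$$
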